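\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\IS}{\mathrm{IS}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rbar}{\bar r}
\newcommand{\Dbar}{\bar\Delta}

\title{Separating tail forecasts:\\the detection time from one negative moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coelho (2026) bounded the number of rounds that an empirical-Bernstein
confidence sequence needs to separate two tail forecasts. Suppose that the
score difference stays within $\rbar$ of a predictable value, departs from
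that value with conditional probability at most $\pi$, and has average
conditional mean at least $\Delta>0$. Suppose also that the sequence has
error level $\delta\le1/2$ and mixes $K$ dyadic stakes whose range suits
$\rbar$ and the round $t\ge4$. Coelho's theorem gives detection with
probability at least $1-\beta$ when
$t\ge(96\rbar^2\pi/\Delta^2+22\rbar/\Delta)\log\{4K/(\delta\beta)\}$. We
prove it from one elementary inequality and one application of Markov's
inequality, to the reciprocal of the wealth at a fixed stake. The proof
needs neither Freedman's inequality nor a bound on the empirical variance,
and shows that
$t\ge\max\{9\rbar^2\pi/\Delta^2,\,6\rbar/\Delta\}\log\{2K/(\delta\beta)\}$
is enough. We also give short proofs of the validity of the sequence and of
Coelho's lower bound for a pair of two-point outcome laws.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Prediction intervals $[l,u]$ with miscoverage level $\alpha$ are commonly
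ranked by the interval score \citep{gneiting2007},
\[
 \IS_\alpha(l,u;y)=(u-l)+\frac2\alpha\max\{l-y,\,0,\,y-u\},
\]
and forecasts $q$ of a $\tau$-quantile by the quantile score
$\rho_\tau(y-q)=\tau(y-q)+(q-y)_+$. At extreme levels, most outcomes say
little about which of two forecasters is better.
\citet{coelho2026} quantified this. For intervals with bounded endpoint
distance, miscoverage of order $\alpha$ and a fixed gap in expected score,
an anytime-valid confidence sequence finds the better forecaster after a
number of rounds of order $1/\alpha$, up to a logarithmic factor. For some
pairs no test improves on this order.

The central result there is the bound on the detection time
\citep[Theorem~2]{coelho2026}. Its proof has four steps. It chooses a stake
as a function of the realized sum of squared deviations, distinguishing two
cases. It bounds that sum by an exponential Markov inequality. It bounds the
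sample mean by Freedman's inequality \citep{freedman1975}. Finally it
intersects the two events and collects the error terms. We show that the
mean and the squares need not be separated. At a stake chosen before the
data, the reciprocal of the wealth has an expectation that can be bounded in
one line, and Markov's inequality then gives the theorem.

The paper contains three proofs.
\begin{enumerate}
\item \emph{Detection time} (Section~\ref{sec:upper}). We keep Coelho's
procedure and hypotheses: bounded predictable ranges, a bound on the
conditional probability of an exceedance, and a wide enough dyadic grid. The
constants $96$ and $22$ become $9$ and $6$, and their sum becomes a maximum.
\item \emph{Validity} (Section~\ref{sec:cs}). For score differences with
predictable ranges, coverage follows from the same identity that drives the
first proof. The argument is the usual one, included for completeness.
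\item \emph{Lower bound} (Section~\ref{sec:lower}). For Coelho's pair of
two-point laws, the Cauchy--Schwarz inequality replaces the
Kullback--Leibler divergence and the Bretagnolle--Huber inequality.
\end{enumerate}
Apart from textbook facts, the only result quoted is Ville's inequality, and
only for validity. The Appendix contains all the proofs; that of the
detection time consists of Lemma~\ref{lem:exp}(2) and
Appendix~\ref{app:upper}.

\paragraph{Related work.}
The setting, the confidence sequence, the three theorems (up to the
improvements noted below) and the two-point construction are due to
\citet{coelho2026}, whose proof of the detection-time bound is the only
earlier one we know. The sequence builds on the empirical-Bernstein
supermartingale of \citet{howard2021} and on the inequality of
\citet{fan2015}, which is Lemma~\ref{lem:exp}(1) below; see
\citet{waudbysmith2024} for betting constructions and \citet{choe2024} for
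their use in forecast comparison.

Our method has close precedents. Bounding a type-II error by a negative
moment of the wealth is Chernoff's method, developed systematically for test
supermartingales by Forr\'e \citep[Lemma~2.22]{forre2026a},
\citep[Theorem~3.2 and Corollary~4.3]{forre2026b}. The nearest power
analysis is that of \citet[Theorem~2.8 and Appendix~B]{durand2025}. For
capital processes with a regret guarantee, they fix a bet and bound a sum of
the form $\sum_s(x_s-x_s^2)$ from below by conditional first and second
moments, and so they too treat the linear and quadratic terms together.
\citet{shekhar2023} analyse a betting mixture through a non-random bet, and
\citet{koolen2016} absorb an empirical quadratic term into an exponential
moment in online learning. The comparison of power series in
Lemma~\ref{lem:exp}(2) is the device behind Bennett's inequality
\citep{bennett1962}, and the second-moment method for lower bounds is
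classical \citep[Chapter~2]{tsybakov2009}. We claim none of these ideas. Our
contribution is the explicit bound on the reciprocal of the
empirical-Bernstein factor, and the short proof with smaller constants that
it yields.

\section{Score differences with a predictable centre}
\label{sec:setup}

At round $t=1,2,\ldots$, forecasters $A$ and $B$ issue forecasts that are
measurable with respect to $\G_t$, where $(\G_t)$ is a filtration. The
outcome $y_t$ is then revealed and belongs to the information $\G_{t+1}$.
Let $d_t$ be the score of $A$ minus that of $B$, so that positive values
favour $B$. The upper bound and the validity theorem use only the following
property, which is Condition~1 of \citet{coelho2026}.

\begin{condition}
\label{cond:range}
The variable $d_t$ is $\G_{t+1}$-measurable, and there are finite
$\G_t$-measurable variables $c_t$ and $R_t^\pm\ge0$ such that
$D_t:=d_t-c_t$ lies in $[-R_t^-,R_t^+]$.
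\end{condition}

Since $D_t$ has $\G_t$-measurable bounds, the quantities
\[
 \mu_t=\E[D_t\mid\G_t],\qquad \Delta_t=c_t+\mu_t=\E[d_t\mid\G_t],\qquad
 \Dbar_t=\frac1t\sum_{s\le t}\Delta_s
\]
are well defined and finite. We want to learn the sign of $\Dbar_t$. The
rate depends on two constants $\rbar>0$ and $\pi\ge0$ such that, for all
$s$,
\begin{equation}
 R_s^\pm\le\rbar,\qquad \Pr(D_s\ne0\mid\G_s)\le\pi .
 \label{eq:bounds}
\end{equation}

\begin{lemma}[Tail scores; \citealp{coelho2026}]
\label{lem:scores}
Condition~\ref{cond:range} holds for interval scores of finite intervals and
for quantile scores. Moreover:
\begin{enumerate}
\item if corresponding endpoints of the two intervals differ by at most $H$,
and each interval has conditional miscoverage at most $C\alpha$, then
\eqref{eq:bounds} holds with $\rbar=2H/\alpha$ and $\pi=2C\alpha$;
\item if the two $\tau$-quantile forecasts differ by at most $H$, and the
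outcome falls below each with conditional probability at most $C\tau$, then
\eqref{eq:bounds} holds with $\rbar=H$ and $\pi=C\tau$.
\end{enumerate}
\end{lemma}

\section{The confidence sequence}
\label{sec:cs}

For $u<1$ put
\[
 g(u)=\int_0^1\frac{z}{1-uz}\,dz .
\]
This function is positive and increasing. Integration gives
$u^2g(u)=-\log(1-u)-u$, that is,
\begin{equation}
 \exp\{u+g(u)u^2\}=\frac1{1-u}.
 \label{eq:identity}
\end{equation}
Choose an error level $\delta\in(0,1)$ and $K$ stakes
$\lambda_k=2^{-k}\lambda_0$, $0\le k<K$, with $\lambda_0>0$. The sequence of
\citet{coelho2026} is built from the average wealth
\[
 \Phi_t(m)=\frac1K\sum_{k=0}^{K-1}\,\prod_{s\le t}
 \exp\bigl\{\lambda_k(d_s-m)-g(\lambda_kR_s^-)\lambda_k^2D_s^2\bigr\},
\]
in which a factor is read as zero if $\lambda_kR_s^-\ge1$. Unless it
vanishes identically, $\Phi_t$ decreases continuously and strictly from
$\infty$ to $0$. The lower confidence bound $L_t$ is the solution of
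$\Phi_t(m)=2/\delta$, and is $-\infty$ if there is no solution. The upper
bound $U_t$ is minus the lower bound computed from $-d_t$, with centre
$-c_t$ and with $R_t^+$ in place of $R_t^-$.

Identity~\eqref{eq:identity} bounds both a factor of the wealth and its
reciprocal. The first bound gives validity and the second gives power.

\begin{lemma}[A factor and its reciprocal]
\label{lem:exp}
Let $0\le u<1$.
\begin{enumerate}
\item If $x\ge-u$, then $\exp\{x-g(u)x^2\}\le1+x$.
\item If $u\le1/2$ and $|x|\le1/2$, then $\exp\{-x+g(u)x^2\}\le1-x+2x^2$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Validity; {\citealp[Theorem~1]{coelho2026}}]
\label{thm:valid}
If Condition~\ref{cond:range} holds, then with probability at least
$1-\delta$ we have $L_t<\Dbar_t<U_t$ for every $t\ge1$. This remains true
when the uniform mixture is replaced by a mixture of countably many positive
stakes with nonnegative weights of sum at most one.
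\end{theorem}

\section{How soon the forecasters are separated}
\label{sec:rates}

\subsection{Upper bound}
\label{sec:upper}

\begin{theorem}[Detection time]
\label{thm:upper}
Let Condition~\ref{cond:range} and \eqref{eq:bounds} hold, and let
\[
 \delta\le\tfrac12,\qquad t\ge4,\qquad \lambda_0\ge\frac1{4\rbar},\qquad
 2^{K-1}\ge\lambda_0\rbar\sqrt t .
\]
For $\beta\in(0,1)$ put
\[
 \ell=\log\frac{2K}{\delta\beta},\qquad
 \varepsilon=\max\biggl\{3\sqrt{\frac{\rbar^2\pi\ell}{t}},\;
 \frac{6\rbar\ell}{t}\biggr\}.
\]
Then $\Pr(L_t>\Dbar_t-\varepsilon)\ge1-\beta$. In particular,
$\Pr(L_t>0)\ge1-\beta$ whenever $\Dbar_t\ge\Delta>0$ almost surely and
\begin{equation}
 t\ge\ell\,\max\Bigl\{9\,\frac{\rbar^2\pi}{\Delta^2},\;
 6\,\frac{\rbar}{\Delta}\Bigr\}.
 \label{eq:upper}
\end{equation}
\end{theorem}

Theorem~2 of \citet{coelho2026} reaches the last conclusion under the same
hypotheses, except that \eqref{eq:upper} is replaced by the stronger
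requirement
\[
 t\ge(\ell+\log2)\Bigl(96\,\frac{\rbar^2\pi}{\Delta^2}
 +22\,\frac{\rbar}{\Delta}\Bigr).
\]
It is therefore contained in Theorem~\ref{thm:upper}. Inserting the
constants of Lemma~\ref{lem:scores} in \eqref{eq:upper} gives the rate for
tail scores.

\begin{corollary}[Interval and quantile scores]
\label{cor:scores}
Let $\delta$, $t$, the grid and $\ell$ be as in Theorem~\ref{thm:upper},
with $\rbar$ from Lemma~\ref{lem:scores}, and let $\Dbar_t\ge\Delta>0$
almost surely. In cases~1 and~2 of that lemma, respectively,
$\Pr(L_t>0)\ge1-\beta$ provided that
\[
 t\ge\frac\ell\alpha\max\Bigl\{72\,C\frac{H^2}{\Delta^2},\;
 12\,\frac H\Delta\Bigr\},
 \qquad
 t\ge\ell\max\Bigl\{9\,C\tau\frac{H^2}{\Delta^2},\;6\,\frac H\Delta\Bigr\}.
\]
\end{corollary}

For intervals, the expected number of rounds with a miss is at most
$2C\alpha t$. At the stated threshold this bound depends on $\alpha$ only
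through the term $\log K$ in $\ell$, when $C$ and $H/\Delta$ are held fixed.

\subsection{Lower bound}
\label{sec:lower}

\begin{theorem}[Two laws that are hard to distinguish]
\label{thm:lower}
Fix $\tau\in(0,1/2]$, $H>0$ and $\Delta\in(0,\tau H]$, and let $q_A$ and
$q_B=q_A+H$ be constant forecasts of the $(1-\tau)$-quantile. There are laws
$P_0$ and $P_1$ on a common two-point set with these properties:
\begin{enumerate}
\item the quantile-score difference has mean $0$ under $P_0$ and mean
$\Delta$ under $P_1$;
\item neither law exceeds either forecast with probability above $2\tau$;
\item a test of $P_0$ against $P_1$ from $T$ i.i.d.\ outcomes can have both
error probabilities at most $\delta\in(0,1/2)$ only if
\[
 T\ge\tau(1-\tau)\frac{H^2}{\Delta^2}\log\frac{(1-\delta)^2}{\delta}.
\]
\end{enumerate}
If $\alpha=2\tau$ and $l$ lies below both points, the intervals $[l,q_A]$
and $[l,q_B]$ have endpoint distance $H$ and miscoverage at most $\alpha$.
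Their expected score differences are $0$ and $\Delta_{\IS}=\Delta/\tau$, and
the factor in front of the logarithm equals
$(2-\alpha)H^2/(\alpha\Delta_{\IS}^2)$.
\end{theorem}

Because $(1-\delta)^2\ge1/4$, this contains Theorem~3 of
\citet{coelho2026}, in which the logarithm is $\log\{1/(4\delta)\}$. For
this pair of laws \eqref{eq:bounds} holds with $\rbar=H$ and $\pi=2\tau$,
and $H/\Delta\le\tau H^2/\Delta^2$. So, under the conditions on $t$ and the
grid in Theorem~\ref{thm:upper}, the test that rejects when $L_t>0$ has both
errors at most $\delta$ once $t\ge18\tau(H/\Delta)^2\log(2K/\delta^2)$. For
$\delta\le1/4$ the two bounds agree up to a constant factor and the term
$\log K$.

\section{Discussion}
\label{sec:discussion}

The sequence has to mix several stakes because its user does not know the
variance. The proof of its power is free to use the bounds in
\eqref{eq:bounds}, and can therefore select a non-random stake. Once the
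stake is non-random, the observed squares enter only inside a conditional
expectation, where Lemma~\ref{lem:exp}(2) turns them into conditional second
moments. This is why no concentration inequality for the empirical variance
is needed.

The rarity of exceedances is used only through the bound
$\E[D_s^2\mid\G_s]\le\rbar^2\pi$, so Theorem~\ref{thm:upper} also holds when
that bound replaces the second half of \eqref{eq:bounds}. The first half is
used on both sides, since a large positive deviation also incurs the
quadratic penalty. We do not claim that the constants $9$ and $6$ are the
best possible. The results of \citet{coelho2026} on Hoeffding-type
sequences, the Diebold--Mariano test and expected shortfall are separate
statements and are not treated here.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:scores}}

We drop the index $t$. For intervals, let $c$ be the width of $A$'s interval
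minus that of $B$'s. Then $(\alpha/2)D$ is a difference of two maxima of
three terms each. It lies between the least and the greatest of the termwise
differences, which are $l_A-l_B$, $0$ and $u_B-u_A$. So we may take
\[
 R^+=\frac2\alpha\max\{0,\,l_A-l_B,\,u_B-u_A\},\qquad
 R^-=\frac2\alpha\max\{0,\,l_B-l_A,\,u_A-u_B\}.
\]
In case~1 both are at most $2H/\alpha$. Also $D=0$ when both intervals cover
the outcome, which fails with conditional probability at most $2C\alpha$.

For quantiles, let $c=\tau(q_B-q_A)$, so that $D=(q_A-y)_+-(q_B-y)_+$. We
may take $R^+=(q_A-q_B)_+$ and $R^-=(q_B-q_A)_+$, which are at most $H$ in
case~2. Also $D=0$ unless $y<\max\{q_A,q_B\}$, an event of conditional
probability at most $C\tau$. \qed

\subsection{Proof of Lemma~\ref{lem:exp}}

(1) By \eqref{eq:identity} at $-x$, we have $1+x=\exp\{x-g(-x)x^2\}$, and
$g(-x)\le g(u)$.

(2) As $g$ is increasing, we may take $u=1/2$. Expand
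\[
 \exp\{z+g(1/2)z^2\}=1+z+z^2h(z),
\]
where $h$ is an everywhere convergent power series with nonnegative
coefficients. At $z=1/2$ the left side equals $2$ by \eqref{eq:identity}, so
$h(1/2)=2$. Hence $h(-x)\le h(1/2)=2$ for $|x|\le1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Replacing $\pi$ by $\min\{\pi,1\}$ cannot increase $\varepsilon$, so assume
$\pi\le1$. Put $v=\rbar^2\pi$, so that $\E[D_s^2\mid\G_s]\le v$. For a stake
$\lambda$, write the factor of round $s$, centred at $\Delta_s$, as
\begin{equation}
 F_s(\lambda)=\exp\bigl\{\lambda(D_s-\mu_s)
 -g(\lambda R_s^-)\lambda^2D_s^2\bigr\},\qquad
 W_t(\lambda)=\prod_{s\le t}F_s(\lambda).
 \label{eq:factor}
\end{equation}

\paragraph{The reciprocal wealth.}
Let $\lambda\le1/(2\rbar)$ be a grid point. Lemma~\ref{lem:exp}(2), with
$x=\lambda D_s$ and $u=\lambda R_s^-$, and the inequality $1+z\le e^z$ give
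\[
 \E\bigl[1/F_s(\lambda)\bigm|\G_s\bigr]
 \le e^{\lambda\mu_s}\bigl(1-\lambda\mu_s+2\lambda^2v\bigr)
 \le e^{2\lambda^2v}.
\]
By successive conditioning, $\E[1/W_t(\lambda)]\le e^{2\lambda^2tv}$. If
$L_t\le\Dbar_t-\varepsilon$, then keeping only the term of $\Phi_t$ with
stake $\lambda$ shows that
$2/\delta\ge\Phi_t(\Dbar_t-\varepsilon)\ge
K^{-1}e^{\lambda t\varepsilon}W_t(\lambda)$. Markov's inequality for
$1/W_t(\lambda)$ therefore gives
\begin{equation}
 \Pr(L_t\le\Dbar_t-\varepsilon)
 \le\frac{2K}{\delta}\exp\{-(\lambda t\varepsilon-2\lambda^2tv)\}.
 \label{eq:markov}
\end{equation}

\paragraph{The stake.}
Let
\[
 \lambda_*=\frac{3\ell}{t\varepsilon}
 =\min\biggl\{\sqrt{\frac{\ell}{tv}},\;\frac1{2\rbar}\biggr\},
\]
the square root being $\infty$ if $v=0$. We have
$\lambda_0\ge1/(4\rbar)\ge\lambda_*/2$. Since $\ell\ge\log4>1$,
$v\le\rbar^2$ and $t\ge4$, we also have
$\lambda_{K-1}\le1/(\rbar\sqrt t)\le\lambda_*$. The dyadic grid thus
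contains a point $\lambda=\theta\lambda_*$ with $1/2\le\theta\le1$, and for
it
\[
 \lambda t\varepsilon-2\lambda^2tv\ge(3\theta-2\theta^2)\ell
 =\ell+(2\theta-1)(1-\theta)\ell\ge\ell .
\]
So \eqref{eq:markov} is at most $(2K/\delta)e^{-\ell}=\beta$. The last
assertion follows because \eqref{eq:upper} says that $\varepsilon\le\Delta$.
\qed

\subsection{Proof of Theorem~\ref{thm:valid}}

We use Ville's inequality \citep{ville1939}: a nonnegative supermartingale
$(M_t)_{t\ge0}$ with $M_0\le1$ satisfies $\Pr(\exists t:M_t\ge x)\le1/x$ for
every $x>0$.

Define $F_s(\lambda)$ and $W_t(\lambda)$ by \eqref{eq:factor}, with
$F_s(\lambda)=0$ if $\lambda R_s^-\ge1$. On the $\G_s$-measurable event
$\{\lambda R_s^-<1\}$, Lemma~\ref{lem:exp}(1) gives
\[
 \E[F_s(\lambda)\mid\G_s]\le e^{-\lambda\mu_s}(1+\lambda\mu_s)\le1 .
\]
Hence, for any admissible weights $w_k$, the process
$\Phi_t(\Dbar_t)=\sum_kw_kW_t(\lambda_k)$ is a nonnegative supermartingale
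for $(\G_{t+1})_{t\ge0}$ that starts at or below one. If $\Dbar_t\le L_t$,
then $\Phi_t(\Dbar_t)\ge2/\delta$, and by Ville's inequality the probability
that this ever happens is at most $\delta/2$. The same argument for $-d_t$
bounds the probability that $\Dbar_t\ge U_t$ for some $t$ by $\delta/2$.
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Following \citet{coelho2026}, let $P_j$ give mass $p_j$ to $q_B$ and mass
$1-p_j$ to $q_A-1$, where $p_0=\tau$ and $p_1=\tau+\Delta/H\le2\tau$. Since
$\rho_{1-\tau}(y-q)=\tau(q-y)+(y-q)_+$, the score difference is
$d=H\{\ind(y=q_B)-\tau\}$. This gives items~1 and~2.

Under $P_0$, the likelihood ratio of one outcome has second moment
\[
 \frac{p_1^2}{\tau}+\frac{(1-p_1)^2}{1-\tau}=1+\kappa,\qquad
 \kappa=\frac{\Delta^2}{\tau(1-\tau)H^2}.
\]
Let $Z$ be the likelihood ratio of the whole sample, and let $\phi\in[0,1]$
be a possibly randomized test with $\E_0\phi\le\delta$ and
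$\E_1\phi\ge1-\delta$. By the Cauchy--Schwarz inequality and independence,
\[
 (1-\delta)^2\le(\E_0[\phi Z])^2\le\E_0[\phi^2]\,\E_0[Z^2]
 \le\delta(1+\kappa)^T\le\delta e^{T\kappa},
\]
which is item~3. For the intervals, only $[l,q_A]$ can miss, and it does so
with probability $p_j\le\alpha$. Their score difference is
$-H+(2/\alpha)H\ind(y=q_B)=d/\tau$, and substituting
$\Delta=\tau\Delta_{\IS}$ gives the stated factor. \qed

\end{document}
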